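\documentclass[a4paper,11pt,oneside]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=60pt]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\Large \bfseries Nonparametric Identification of the Zero-Inflated Autoregressive \\ Conditional Duration Model from Rounded Timestamps}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract:}
Transaction times are reported on a grid, so a recorded duration of zero can come from a split transaction or from two unrelated trades in the same tick. Existing models separate the two cases by restricting the distribution of durations below one tick. We show that the timestamps determine this distribution. In our model, the probability of a split and the density of positive durations are unknown functions of an exponentially weighted sum of past exact durations, and the weight is also unknown. Under smoothness conditions, the rounded timestamps identify the whole model, however long the tick is. A minimum distance estimator based on a single record is strongly consistent. The restriction to one index cannot be dropped. We construct a smooth second-order Markov model whose timestamps have the same law as those of independent durations, but whose probability of a split is different.
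\\

\noindent
\textbf{Keywords:}
Trade Durations, Autoregressive Conditional Duration Model, Split Transactions, Rounding, Aliasing, Nonparametric Identification.
\\

\noindent
\textbf{JEL Codes:}
C14, C22, C41, C58.

\section{Introduction}

The times between consecutive trades measure the activity of a market, and they are persistent. In the autoregressive conditional duration (ACD) model of \cite{Engle1998}, persistence arises because the distribution of each duration depends on an exponentially weighted sum of the earlier ones.

In many datasets, about half of the recorded durations are zero. Some zeros are split transactions, in which one order is executed as several simultaneous trades. Others are unrelated trades that the clock of the exchange fails to separate. The common practice of merging all trades with the same timestamp removes both kinds.

\cite{Blasques2024} keep the zeros and estimate the proportion of each kind. With a zero-inflated negative binomial model, they attribute 92 to 98 percent of the durations below one centisecond to split transactions. The probability of an unrelated zero is obtained by extending the negative binomial distribution from the positive values down to zero. It is natural to ask whether the data contain this information at all, or whether it is supplied by the choice of distribution.

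There are reasons for doubt. The durations in question are shorter than the unit of measurement. The rounding errors are dependent, and their joint law depends on the unknown distribution. The index that drives the model is built from exact durations, so it is latent too. Moreover, continuous-time models observed on a grid can fail to be identified even when they are linear and parametric.

We prove that rounding the timestamps nevertheless loses no identifying information in the nonparametric zero-inflated ACD model. At any tick length, the law of the recorded durations determines the persistence parameter, the time-varying probability of a split, and the conditional density of positive durations, including its shape inside the first tick. The proof makes essential use of the zeros. A run of split transactions drives the index to zero, and the model can be reconstructed outward from that state.

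Two further results accompany this theorem. The model can be estimated consistently from one record of timestamps. On the other hand, identification fails, even for the unconditional probability of a split, once the distribution may depend freely on two past durations.

Section \ref{sec:lit} discusses related work and Section \ref{sec:model} defines the model. Section \ref{sec:theory} states the results, Section \ref{sec:disc} describes their scope, and Section \ref{sec:conclusion} concludes. The appendices contain all proofs.

\section{Literature Review}
\label{sec:lit}

\subsection{Zeros and Rounding in Duration Models}

\cite{Grammig2002} use prices to decide which trades belong together. \cite{Hautsch2014} add a point mass at zero to multiplicative error models. \cite{Grimshaw2005} show that ignoring discreteness distorts inference on durations, and \cite{Holy2026} models the heaping caused by mixed clock precisions. The closest work is that of \cite{Blasques2024} and \cite{Gingras2020}, who treat the origin of a zero as latent. The former use a parametric distribution with the score dynamics of \cite{Creal2013}. The latter use a flexible finite-dimensional family with a prior centered at the exponential distribution. Neither studies nonparametric identification. \cite{Drost2004} let the innovation distribution be unknown and depend on the past, but they take durations as exactly observed.

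\subsection{Point Processes Observed on a Grid}

Rounded timestamps carry the same information as event counts per tick. For renewal processes, \cite{Duval2013} studies nonparametric estimation with a shrinking tick. \cite{Comte2018} also treat a fixed tick, under a dead-zone condition that excludes short durations. \cite{Cheysson2022} estimate parametric Hawkes processes from counts. The loss of identification under discrete sampling is known as aliasing \citep{Phillips1973, Hansen1983}. We know of no earlier nonparametric identification result for ACD or Markov durations at a fixed tick.

Our proof borrows several tools. We use tilted transition operators and their perturbation theory as in \cite{Hennion2001}. The expansion of their eigenfunctions around one state is analogous to the regeneration formulas of \cite{Ney1987}. The asymptotic uniformity of rounding errors is the idea behind Sheppard's corrections (see also \citealp{Delattre1997}). Passing from Laplace transforms to a Volterra inequality is a device from inverse spectral theory \citep{Simon1999}.

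\section{Nonparametric Zero-Inflated ACD Model}
\label{sec:model}

\subsection{Exact and Recorded Durations}

We measure time in ticks. The exact durations $X_i \geq 0$, $i \in \mathbb{Z}$, form a strictly stationary sequence, and the transaction times satisfy $T_i - T_{i-1} = X_i$. The grid is unrelated to trading, so $T_0$ is uniform on $[0,1)$ and independent of the durations. We observe only
\begin{equation}
\label{eq:D}
D_i = \lfloor T_i \rfloor - \lfloor T_{i-1} \rfloor = X_i + U_{i-1} - U_i ,
\end{equation}
where $U_i = T_i - \lfloor T_i \rfloor$ is the \emph{phase}. The sequence $(X_i, U_i, D_i)$ is stationary. A split transaction is the event $X_i = 0$. It implies $D_i = 0$, and the \emph{split ratio} is $\PP[X_i = 0] / \PP[D_i = 0]$.

\subsection{Zero-Inflation and Dynamics}

For a persistence parameter $\beta \in [0,1)$, define the index
\begin{equation*}
\psi_i = \sum_{j \geq 1} \beta^{j-1} X_{i-j}, \qquad \text{so that} \qquad \psi_{i+1} = \beta \psi_i + X_i .
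\end{equation*}
Given all earlier durations, $X_i$ has the distribution $Q(\psi_i, \cdot)$, where
\begin{equation*}
Q(\psi, dx) = p(\psi) \, \delta_0(dx) + q(\psi, x) \, dx .
\end{equation*}
Here $p(\psi)$ is the probability of a split and $q(\psi, \cdot)$ has mass $1 - p(\psi)$ on $(0,\infty)$. For $K \geq 2$, let $\cM_K$ be the set of stationary models of this form that satisfy the following conditions.
\begin{itemize}
\item[(A1)] $\beta \leq 1 - 1/K$ and $\E[X_i^{1/K}] \leq K$.
\item[(A2)] $p(\psi) \geq 1/K$ and $\int_0^\infty |q(\psi,x) - q(\psi',x)| \, dx \leq K |\psi - \psi'|$ for all $\psi, \psi' \geq 0$.
\item[(A3)] $q(\psi,x) = x^{\gamma - 1} e^{v(\psi,x)}$, where $\gamma \in [1/K, K]$, the function $v$ is locally Lipschitz on $[0,\infty) \times (0,\infty)$, and almost everywhere
\begin{equation*}
e^{v(\psi,x)} + |v(0,x)| + |\partial_\psi v(\psi,x)| + x \, |\partial_x v(\psi,x)| \leq K e^{Kx} .
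\end{equation*}
\end{itemize}
The class $\cM = \bigcup_K \cM_K$ is invariant under a change of the time unit. Setting the tick to one is therefore no restriction.

\subsection{Special Cases}

The Engle--Russell recursion $\mu_{i+1} = \omega + a X_i + \beta \mu_i$ with $\omega > 0$ and $a \geq 0$ gives the scale $\mu_i = \omega/(1-\beta) + a \psi_i$. Suppose that positive durations follow an exponential, Weibull, gamma, generalized gamma, or Burr distribution with this scale. Then (A2) and (A3) hold for any Lipschitz function $p$ that is bounded away from zero and one. The density may be unbounded at the origin.

The conditions also hold for finite mixtures of these distributions with Lipschitz weights bounded away from zero. The components may have different $\omega$ and $a$, so one of them can describe short execution delays that do not vary with market activity. In general, no scale structure is imposed and the mean duration may be infinite. The case $\beta = 0$ gives nonparametric first-order Markov durations.

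\section{Identification and Estimation}
\label{sec:theory}

\subsection{Identification}

Theorem \ref{th:id} is our main result. Its proof is in Appendix \ref{app:id}.

\begin{theorem}[Identification from rounded timestamps]
\label{th:id}
Suppose that two models $(\beta, Q)$ and $(\tilde\beta, \tilde Q)$ in $\cM$ give the same law to $(D_i)$. Then $Q = \tilde Q$, and the two models give the same law to $(X_i)$. Moreover, $\beta = \tilde\beta$ unless $Q(\psi, \cdot)$ does not depend on $\psi$.
\end{theorem}

In the exceptional case, durations are independent and $\beta$ plays no role. The split ratio is identified in every case.

For independent durations, identification is elementary. By \eqref{eq:D}, the sum $N_m = D_1 + \cdots + D_m$ is within one tick of $T_m - T_0$, so $\E[e^{-sN_m}]^{1/m}$ tends to the Laplace transform of $X_i$. With dependence, this limit is still one function of one variable, whereas $q$ is a function of two.

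We therefore use two adjacent blocks and study $\E[e^{-sN_m - t(N_{2m} - N_m)}]$ for large $m$. Only three rounding errors enter this expression. They are far apart, and their effect factors out. What remains is a function $\Phi(s,t)$ that describes the dependence between the exact past and the exact future. We write $\Phi - 1$ as a double Laplace transform. The transformed function is nonlinear in the model, but after a normalization its value at $(x,y)$ involves only durations and index values below $x+y$. This triangular structure gives uniqueness for a given $\beta$. Finally, $\beta$ is determined by how long the effect of a very long duration survives a run of zeros.

\subsection{Consistency}

Let $\mathbf{d}_1, \mathbf{d}_2, \ldots$ enumerate the finite strings of non-negative integers. Let $\hat P_n(\mathbf{d})$ be the relative frequency of the string $\mathbf{d}$ in $D_1, \ldots, D_n$, and let $P_M(\mathbf{d})$ be its probability under the model $M$. Define $\hat M_n = (\hat\beta_n, \hat p_n, \hat q_n)$ as any model that minimizes
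\begin{equation}
\label{eq:md}
\sum_{j \geq 1} 2^{-j} \big| \hat P_n(\mathbf{d}_j) - P_M(\mathbf{d}_j) \big|
\end{equation}
over $\cM_K$ to within $1/n$. The next theorem is proved in Appendix \ref{app:cons}.

\begin{theorem}[Consistency]
\label{th:cons}
Let the true model belong to $\cM_K$. Then, almost surely, $\hat p_n \to p$ locally uniformly on $[0,\infty)$, $\hat q_n \to q$ locally uniformly on $[0,\infty) \times (0,\infty)$, and the split ratio of $\hat M_n$ tends to the true split ratio. If $Q(\psi,\cdot)$ depends on $\psi$, then also $\hat\beta_n \to \beta$ almost surely.
\end{theorem}

\subsection{Aliasing with Two Lags}

Theorem \ref{th:id} allows smooth but otherwise free dependence on the last duration, or on one index of the whole past. One might expect it to hold for any smooth model with short memory. The next theorem, proved in Appendix \ref{app:two}, shows that it already fails with two lags.

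\begin{theorem}[Non-identification with two lags]
\label{th:two}
Let $F = p \, \delta_0 + q(x) \, dx$ be a distribution with $0 < p < 1$ and with $q$ smooth and positive on $[0,\infty)$, such as a zero-inflated exponential distribution. There is a stationary second-order Markov sequence $(X_i)$ such that
\begin{itemize}
\item[(i)] its transition density with respect to $F$ is smooth and uniformly as close to one as desired,
\item[(ii)] its recorded durations have the same law as those of independent draws from $F$,
\item[(iii)] $\PP[X_i = 0] < p$.
\end{itemize}
\end{theorem}

\section{Discussion}
\label{sec:disc}

\subsection{What to Round}

\cite{Blasques2024} coarsen their data by rounding down durations. Theorem \ref{th:id} is false for the data $\lfloor X_i \rfloor$. For independent durations, mass can be moved between $\{0\}$ and $(0,1)$ without changing the law of these data, and $p$ can take any value strictly between zero and $\PP[X_i < 1]$. The reason for the difference is that the errors in \eqref{eq:D} cancel in sums, while the errors of rounded durations accumulate. For identification, it is better to round the timestamps and take differences afterwards.

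\subsection{Other Models}

Split transactions can also have small positive durations, and \cite{Blasques2024} suggest a mixture of two non-degenerate processes for this case. Such delays are part of $q$ in our model. By Theorem \ref{th:id}, any feature of a submodel of $\cM$ that is identified from exact times is identified from rounded ones. This applies in particular to mixture weights.

Our results have limits. We need stationarity and a positive probability of exact zeros. We do not cover nonlinear score recursions or models with several indices, which include the three-parameter specification of \cite{Blasques2024}. We also give no rate of convergence, and features far below one tick may require very large samples. The theorems show that the split ratio can be learned without a parametric distribution. They do not validate any particular estimate of it.

\section{Conclusion}
\label{sec:conclusion}

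We have studied what rounded timestamps reveal about dependent trade durations with split transactions. There are three findings.
\begin{enumerate}
\item The nonparametric zero-inflated ACD model is identified at every tick length. This includes the proportion of recorded zeros that are due to split transactions.
\item The model can be estimated consistently from a single record.
\item With free dependence on two past durations, even the probability of a split is not identified.
\end{enumerate}
The distributional assumption used to separate split from unrelated transactions can thus be removed, but some restriction on the dynamics must remain.

\appendix

\section{Proof of Identification}
\label{app:id}

The state $Y_i = (\psi_{i+1}, U_i)$ is a Markov chain. Given the whole past, the durations after time $i$ depend only on $Y_i$. We write $\PP_y$ and $\PP_\nu$ when $Y_0$ equals $y$ or has the law $\nu$. We put $k(x) = x^{\gamma-1}$ and $p_0 = p(0)$. The positive constants $c$ and $C$ may change from line to line. Derivatives and suprema are understood almost everywhere.

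\subsection{Ergodicity}

\begin{lemma}
\label{lem:erg}
In every model of $\cM$, the law of $\psi_i$ has support $[0,\infty)$ and the sequence $(X_i, D_i)$ is ergodic. Its law is determined by $(\beta, Q)$.
\end{lemma}

\begin{proof}
A run of exact zeros brings the index arbitrarily close to zero with positive probability. The next duration can lie in any interval because $q > 0$. This proves the claim on the support.

Let $A$ be a shift-invariant event for $(X_i, D_i)_{i \geq 1}$ and put $f(y) = \PP_y[A]$. Start two copies at $(\psi,u)$ and $(\psi',u)$. After $j$ equal durations, their indices differ by $\beta^j |\psi - \psi'|$. By (A2), they can be given equal durations forever with probability at least $1 - K|\psi-\psi'|/(1-\beta)$. Hence $f$ is Lipschitz in $\psi$.

The sequence $f(Y_i)$ is a bounded stationary martingale, so $f(Y_j) = f(Y_0)$ almost surely. A run of $j$ exact zeros has conditional probability at least $K^{-j}$. Therefore $f(Y_0) = f(\beta^j \psi_1, U_0)$ for all $j$, and $f(Y_0) = f(0, U_0)$ almost surely. It follows that $f(0,U_0) = f(0,U_1)$. The law of $(U_0,U_1)$ has a component with a positive density on the unit square, so $f(Y_0)$ is constant. L\'evy's zero--one law gives $\PP[A] \in \{0,1\}$.

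Finally, a mixture of two stationary laws with the same $(\beta,Q)$ is again a model of $\cM$. It is thus ergodic, which forces the two laws to coincide.
\end{proof}

\subsection{The Tilted Transition Operator}

We first rescale the kernel so that the atom has weight one. Define
\begin{equation*}
h(\psi) = \prod_{j \geq 0} \frac{p(\beta^j \psi)}{p_0}, \qquad w(\psi,x) = \frac{q(\psi,x) \, h(\beta\psi + x)}{p_0 \, h(\psi)} .
\end{equation*}
By (A2), $\ln p$ is bounded and Lipschitz. Hence $\ln h$ is Lipschitz and $|\ln h(\psi)| \leq C \ln(2+\psi)$. Also $h(0) = 1$ and
\begin{equation}
\label{eq:gauge}
Q(\psi,dx) \frac{h(\beta\psi+x)}{h(\psi)} = p_0 \big( \delta_0(dx) + w(\psi,x) \, dx \big) .
\end{equation}

Let $\cE$ be the Banach space of locally Lipschitz complex functions on $[0,\infty)$ with finite norm $\|g\| = |g(0)| + \sup_\psi e^{-\psi}|g'(\psi)|$. It contains $1/h$. Let $\cE_0 = \{g \in \cE : g(0) = 0\}$. Define
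\begin{equation*}
Sg(\psi) = g(\beta\psi), \qquad W(x)g(\psi) = w(\psi,x) \, g(\beta\psi+x), \qquad \cL_z = S + \hat W(z),
\end{equation*}
where a hat denotes the Laplace transform in $x$. Integrals of $\cE$-valued functions are taken pointwise in $\psi$. All operators below commute with them by Fubini's theorem. By \eqref{eq:gauge},
\begin{equation}
\label{eq:FK}
\E \big[ e^{-zX_1} (hg)(\psi_2) \,\big|\, \psi_1 = \psi \big] = p_0 \, h(\psi) \, \cL_z g(\psi) .
\end{equation}

Call a function of $x > 0$ with values in a normed space \emph{regular} if its norm is at most $C k(x) e^{Cx}$. By (A3), $w + |\partial_\psi w| \leq C k(x) e^{Cx} (2+\psi)^C$. Since $(2+\psi)^C e^{-(1-\beta)\psi}$ is bounded, $W$ is regular. Its four blocks in the decomposition $\cE = \mathbb{C} \oplus \cE_0$ are, for $g \in \cE_0$,
\begin{equation*}
w_0(x) = w(0,x), \quad a(x)g = w_0(x) g(x), \quad b(x) = w(\cdot,x) - w_0(x), \quad V(x)g = W(x)g - a(x)g .
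\end{equation*}
The operator $S$ fixes constants and has norm at most $\beta$ on $\cE_0$. Let $G = (I-S)^{-1}$ on $\cE_0$, and let $*$ denote convolution in $x$.

\begin{lemma}
\label{lem:series}
There is a regular real function $\ell$ such that, with
\begin{equation*}
B = V - \ell I, \qquad R_1 = \sum_{n \geq 1} (GB)^{*n} G, \qquad R = G\delta_0 + R_1, \qquad \alpha = a * R, \qquad \rho = R * b,
\end{equation*}
the functions $R_1$, $\alpha$, $\rho$ are regular and
\begin{equation}
\label{eq:ell}
\ell = w_0 + a * \rho .
\end{equation}
\end{lemma}

\begin{proof}
Choose $C_0 \geq \|G\|$ such that the four blocks are bounded by $C_0 \bar k$, where $\bar k(x) = k(x) e^{C_0 x}$. We have $\bar k^{*n}(x) = \Gamma(\gamma)^n x^{n\gamma-1} e^{C_0 x} / \Gamma(n\gamma)$. Thus any series over $n \geq 1$ whose $n$th term is bounded by $C^n \bar k^{*n}$ has a regular sum.

We solve \eqref{eq:ell} by a series $\ell = \sum_n \ell_n$, where $\ell_n$ collects the terms of degree $n$ in the four blocks. Then $\ell_1 = w_0$, and each $\ell_n$ is a finite expression in the earlier terms. By induction, $|\ell_n| \leq y_n \bar k^{*n}$, where $y = \sum_{n \geq 1} y_n \epsilon^n$ solves
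\begin{equation*}
y = C_0 \epsilon + \frac{C_0^3 \epsilon^2}{1 - C_0 (C_0 \epsilon + y)} .
\end{equation*}
This solution is analytic at $\epsilon = 0$ by the implicit function theorem, so $y_n \leq C^n$. All the series therefore converge absolutely and have regular sums.
\end{proof}

For arguments with large real part, define
\begin{equation*}
\lambda_z = 1 + \hat\ell(z), \qquad r_z = 1 + \hat\rho(z), \qquad l_z g = g(0) + \hat\alpha(z) \big( g - g(0) \big),
\end{equation*}
and
\begin{equation}
\label{eq:Phi}
\Phi(s,t) = l_s r_t = 1 + \int_0^\infty \!\! \int_0^\infty e^{-sx-ty} \, \alpha(x)\rho(y) \, dx \, dy .
\end{equation}
We have $\hat R(z) = (\lambda_z - S - \hat V(z))^{-1}$. Multiplying the blocks and using \eqref{eq:ell} gives $\cL_z r_z = \lambda_z r_z$ and $l_z \cL_z = \lambda_z l_z$.

\begin{lemma}
\label{lem:spec}
For all sufficiently large real $s$, the following statements hold.
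\begin{itemize}
\item[(i)] $\lambda_s^{-m} \cL_s^m \to r_s l_s / \Phi(s,s)$ in operator norm.
\item[(ii)] $r_s > 0$ everywhere, and $l_s g > 0$ for every non-zero $g \geq 0$ in $\cE$.
\item[(iii)] $\lambda_s^{-m} \cL_{s + \ii\xi}^m \to 0$ in operator norm for every real $\xi \neq 0$.
\end{itemize}
\end{lemma}

\begin{proof}
As $\operatorname{Re} z \to \infty$, we have $\cL_z \to S$, $\lambda_z \to 1$, and $\Phi(z,z) \to 1$, uniformly in $\operatorname{Im} z$. Under a perturbation of small norm, an isolated simple eigenvalue stays isolated and simple, and the rest of the spectrum stays near its original position \citep[Chapter IV, Section 3]{Kato1976}. So $\lambda_z$ is a simple eigenvalue, and the rest of the spectrum of $\cL_z$ lies in the disc of radius $(1+\beta)/2 < |\lambda_z|$. This proves (i).

The limit in (i) is a positive operator, so $r_s \geq 0$ and $l_s$ is a positive functional. Since $\cL_s \geq S$, we have $\lambda_s^j r_s(\psi) \geq r_s(\beta^j\psi) \to 1$, so $r_s(\psi) > 0$. If $g \geq 0$ is non-zero, then $g_1 = \cL_s g$ has $g_1(0) > 0$. Moreover, $\lambda_s^{j+1} l_s g \geq l_s S^j g_1 \to g_1(0)$. This proves (ii).

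For (iii), let $z = s + \ii\xi$ and suppose that $|\lambda_z| \geq \lambda_s$. The function $g = \cL_s |r_z| - |\lambda_z| |r_z|$ is non-negative and $l_s g \leq 0$, so $g = 0$. The triangle inequality in $\lambda_z r_z = \cL_z r_z$ is thus an equality. Near the origin $r_z$ does not vanish, so for small $\psi$ and $x$ the numbers
\begin{equation*}
\lambda_z r_z(\psi), \qquad r_z(\beta\psi), \qquad e^{-\ii\xi x} r_z(\beta\psi + x)
\end{equation*}
have the same argument. Taking $\psi = 0$ gives $\lambda_z > 0$. Then $\arg r_z(\psi) = \arg r_z(\beta^j\psi) \to 0$, so $r_z > 0$ near the origin. Hence $e^{-\ii\xi x} > 0$ for all small $x$, and $\xi = 0$.
\end{proof}

\subsection{What the Timestamps Reveal}

Put $\iota(s) = \int_0^1 e^{su} \, du$.

\begin{lemma}
\label{lem:limit}
Let $\nu$ be a law of $Y_0$ under which the index is bounded. For all large $s$ and $t$,
\begin{equation*}
\lim_{m \to \infty} \frac{\E_\nu \big[ e^{-sN_m - t(N_{2m} - N_m)} \big]}{(p_0^2 \lambda_s \lambda_t)^m} = \iota(s-t) \, \iota(t) \, \frac{\Phi(s,t) \, l_t(1/h)}{\Phi(s,s) \, \Phi(t,t)} \int e^{-su} h(\psi) r_s(\psi) \, \nu(d\psi,du) > 0 .
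\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:D}, the exponent equals
\begin{equation*}
\big\{ -sU_0 - s(T_m - T_0) - t(T_{2m} - T_m) \big\} + (s-t) U_m + t U_{2m} .
\end{equation*}
Weight $\PP_\nu$ by the exponential of the term in braces and divide by $(p_0^2\lambda_s\lambda_t)^m$. Let $\eta_m$ be the image of this measure under $(U_m, U_{2m})$ on the torus. For $\xi, \xi' \in 2\pi\mathbb{Z}$, put $z = s - \ii(\xi+\xi')$ and $z' = t - \ii\xi'$. Since $U_j \equiv T_j$ modulo one, \eqref{eq:FK} gives
\begin{equation*}
\int e^{\ii(\xi u + \xi' u')} \, \eta_m(du,du') = \int e^{-zu} h(\psi) \Big( \lambda_s^{-m}\cL_z^m \, \lambda_t^{-m}\cL_{z'}^m (1/h) \Big)(\psi) \, \nu(d\psi,du) .
\end{equation*}
By Lemma \ref{lem:spec}, this tends to zero unless $\xi = \xi' = 0$. In that case it tends to the asserted limit without the two factors $\iota$. So the positive measures $\eta_m$ converge weakly to this multiple of Lebesgue measure. It remains to integrate $e^{(s-t)u + tu'}$, which is bounded and almost everywhere continuous on the torus. Positivity follows from Lemma \ref{lem:spec}(ii).
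\end{proof}

From now on, consider two models with the same law of $(D_i)$. A tilde marks the objects of the second model. We may assume that $\tilde\beta \leq \beta$ and that both models lie in the same $\cM_K$.

Call $\nu$ and $\tilde\nu$ \emph{matched} if they are the conditional laws of $Y_i$ in the two models given the same event in $\sigma(D_j : j \leq i)$, where the event has positive probability and both indices are bounded on it. Matched laws give the same law to the future recorded durations. They exist because both indices at time $i+1$ are at most $\sum_{j \geq 0} \beta^j (D_{i-j} + 1)$, which is finite by (A1).

\begin{lemma}
\label{lem:inv}
We have $p_0 = \tilde p_0$, $\ell = \tilde\ell$, $\gamma = \tilde\gamma$, and $\Phi = \tilde\Phi$. There is also a constant $\kappa > 0$ such that, for all matched $\nu$, $\tilde\nu$ and all large $s$,
\begin{equation}
\label{eq:match}
\int e^{s(1-u)} h \, r_s \, d\nu = \kappa \int e^{s(1-u)} \tilde h \, \tilde r_s \, d\tilde\nu .
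\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:limit} to a matched pair. The growth rates for $t = s$ give $p_0 \lambda_s = \tilde p_0 \tilde\lambda_s$. Letting $s \to \infty$ gives $p_0 = \tilde p_0$, so $\lambda_s = \tilde\lambda_s$ and $\ell = \tilde\ell$. By (A3) and \eqref{eq:ell}, $\hat\ell(s)$ is of exact order $s^{-\gamma}$. Hence $\gamma = \tilde\gamma$.

The two limits in Lemma \ref{lem:limit} are now equal. So $\Phi/\tilde\Phi$ is a function of $s$ times a function of $t$. By \eqref{eq:Phi}, this ratio tends to one when either argument tends to infinity. It is therefore identically one. Equality of the limits at one fixed $t$ then gives \eqref{eq:match} with $\kappa = \tilde l_t(1/\tilde h) / l_t(1/h)$.
\end{proof}

\subsection{The Persistence Parameter}

The next lemma shows that a long run of recorded zeros pushes the phase to the end of the tick.

\begin{lemma}
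\label{lem:run}
In every model of $\cM$ and for every $\epsilon \in (0,1)$, we have $\PP_y[U_m \leq 1-\epsilon \mid N_m = 0] \to 0$, uniformly over $y = (\psi,u)$ with $\psi$ in a bounded set.
\end{lemma}

\begin{proof}
Let $P_j$ be the probability that $N_m = 0$ and exactly $j$ of $X_1, \ldots, X_m$ are positive. Let $P'_j$ be the probability that, in addition, $U_m \leq 1-\epsilon$. On these events the durations sum to less than one, so the index stays bounded.

Take a path counted in $P'_j$ and replace one of its $m-j$ exact zeros by $x \in (0,\epsilon)$. The new path is counted in $P_{j+1}$. The factor of the path density at the changed position is multiplied by at least $c \, k(x)$. The later indices increase by $x, \beta x, \beta^2 x, \ldots$. Both $\ln p$ and $\ln q$ are Lipschitz in $\psi$, uniformly over durations below one, so the product of the later factors is multiplied by at least $c$. Each new path arises in at most $j+1$ ways. Hence
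\begin{equation*}
c \, \epsilon^\gamma (m-j) P'_j \leq (j+1) P_{j+1} .
\end{equation*}
Integration over the simplex gives $P_j \leq 2^m C^j / \Gamma(j\gamma+1)$, and $P_0 \geq K^{-m}$. For $\zeta \in (0,1/2)$, the conditional probability is thus at most
\begin{equation*}
\frac{2(\zeta m + 1)}{c \, \epsilon^\gamma m} + (2K)^m \sum_{j > \zeta m} \frac{C^j}{\Gamma(j\gamma+1)} .
\end{equation*}
Let $m \to \infty$ and then $\zeta \to 0$.
\end{proof}

\begin{lemma}
\label{lem:beta}
If $\tilde\beta < \beta$, then $Q(\psi,\cdot)$ does not depend on $\psi$.
\end{lemma}

\begin{proof}
Fix a large constant $C_1$. For $\tau > 0$, consider the event
\begin{equation*}
\Omega_m(\tau) = \Big\{ \sum_{j \geq 0} \beta^j (D_{-1-j} + 1) \leq C_1, \ \ D_0 = \lfloor \tau\beta^{-m} \rfloor, \ \ N_m = 0 \Big\},
\end{equation*}
which has positive probability. Put $Z_m = \sum_{i=1}^m \beta^{m-i} X_i$. On $\Omega_m(\tau)$ we have $Z_m < 1$, and the indices of the two models satisfy
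\begin{equation}
\label{eq:prep}
\psi_{m+1} = \tau + o(1) + Z_m, \qquad \tilde\psi_{m+1} \leq o(1) + Z_m .
\end{equation}
The conditional laws $\nu_m$ and $\tilde\nu_m$ of $Y_m$ are therefore matched. Limits below are in probability conditional on $\Omega_m(\tau)$.

We claim that, in either model, if $U_m \to 1$ for every $\tau$, then $Z_m \to 0$ for every $\tau$. Indeed, $\Omega_m(\tau)$ is the event $\Omega_{m-j}(\tau\beta^{-j})$ followed by $j$ recorded zeros. These zeros have conditional probability at least $K^{-j}$. So $U_{m-j} \to 1$ given $\Omega_m(\tau)$ for each fixed $j$. The claim follows from $Z_m \leq 1 - U_{m-j} + \beta^j$.

Choose $\theta \in (0,1)$ with $\tilde\beta^\theta < \beta$. In the second model, the index component of $Y_{\lceil \theta m \rceil}$ is bounded on $\Omega_m(\tau)$, uniformly in $m$. Lemma \ref{lem:run}, applied from that time on, gives $U_m \to 1$. By the claim and \eqref{eq:prep}, $\tilde\nu_m$ converges to the point mass at $(0,1)$. Then \eqref{eq:match} gives, for all large $s$,
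\begin{equation}
\label{eq:kappa}
\int e^{s(1-u)} h \, r_s \, d\nu_m \to \kappa .
\end{equation}
Since $r_s \to 1$ in $\cE$ as $s \to \infty$, we have $h r_s \geq c$ on $[0,\tau+2]$ for all large $s$. Thus $\limsup_m \nu_m(u \leq 1-\epsilon) \leq \kappa e^{-s\epsilon}/c$. Letting $s \to \infty$ shows that $U_m \to 1$ in the first model too. By the claim and \eqref{eq:prep}, $\nu_m$ converges to the point mass at $(\tau,1)$.

Now \eqref{eq:kappa} gives $h(\tau) r_s(\tau) = \kappa$ for every $\tau > 0$, so $h r_s$ is constant. Taking $g = r_s$ in \eqref{eq:FK} yields $\int e^{-sx} Q(\psi,dx) = p_0\lambda_s$ for all $\psi$ and all large $s$. The lemma follows from the uniqueness of Laplace transforms.
\end{proof}

\subsection{The Conditional Distribution}

\begin{lemma}
\label{lem:volterra}
If $\tilde\beta = \beta$, then $w = \tilde w$.
\end{lemma}

\begin{proof}
The two models now share $S$, $G$, $k$, and $\ell$. Fix $L > 0$. Throughout, $t \leq L$ and $x + y \leq L$. The symbol $\lesssim$ means inequality up to a constant that depends only on $L$ and the two models, and $\asymp$ means $\lesssim$ in both directions.

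\smallskip
\emph{Step 1: Elementary inequalities.}
For a bounded non-decreasing function $f \geq 0$, define the non-decreasing function
\begin{equation*}
Jf(t) = \int_0^{t/2} k(y) \, f\big(t - (1-\beta)y\big) \, dy .
\end{equation*}
Clearly $Jf \lesssim f$. For two such functions $f$ and $f_0$ on an interval starting at zero,
\begin{equation}
\label{eq:gronwall}
f \lesssim f_0 + Jf \qquad \text{implies} \qquad f \lesssim f_0 .
\end{equation}
To see this, multiply the hypothesis at $t'$ by $e^{-\sigma t'}$ and take the supremum over $t' \leq t$. For large $\sigma$, the integral $\int_0^L k(y) e^{-\sigma(1-\beta)y} dy$ is so small that the last term is absorbed by the left side.

Put $x \diamond y = \max(x, \beta x + y)$. Then $\max(x,y) \leq x \diamond y \leq x + y - (1-\beta)\min(x,y)$. We also have $k(x)k(y) \lesssim k(x+y) \, k(\min(x,y))$. Splitting the following integrals at $t/2$ gives $k * k \lesssim k$ and, for $x + t \leq L$,
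\begin{equation}
\label{eq:conv}
\int_0^t k(t-y) \, k(y) \, f\big( x + ((t-y) \diamond y) \big) \, dy \lesssim k(t) \, Jf(x+t) .
\end{equation}
By monotonicity, \eqref{eq:conv} also holds with $y$ or $t-y$ in place of $(t-y) \diamond y$.

For $g \in \cE_0$, and for absolutely continuous $F$ with $F(0) = 0$, put
\begin{equation*}
|g|_t = \sup_{x \leq t} |g'(x)|, \qquad [F]_t = \sup_{x \leq t} |F'(x)| / k(x) .
\end{equation*}
If $F(t) = \int_0^t F_y(t-y) \, dy$ with $F_y(0) = 0$, then
\begin{equation}
\label{eq:diff}
|F'(t)| \leq \int_0^t k(t-y) \, [F_y]_{t-y} \, dy .
\end{equation}
By (A3), $w_0 \asymp k$ and $x|w_0'(x)| \lesssim k(x)$. Together with $|g(x)| \leq x|g|_x$ and $|F(x)| \lesssim x k(x) [F]_x$, the product and quotient rules give $[w_0 g]_t \asymp |g|_t$. Since $|Sg|_t \leq \beta|g|_t$, we also have $|Gg|_t \asymp |g|_t$.

\smallskip
\emph{Step 2: The functionals $\alpha(x)$, $x \leq t$, determine a function on $[0,t]$.}
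From the definition of $V$ and the regularity of $\ell$, we get $|B(y)g|_x \lesssim k(y) |g|_{x \diamond y}$. Note that $(x \diamond y_1) \diamond y_2 \leq x \diamond (y_1+y_2)$. Summing the series for $R_1$ therefore gives
\begin{equation*}
|R_1(y)g|_x \lesssim k(y) \, |g|_{x \diamond y} .
\end{equation*}
For $g \in \cE_0$, let $\cA g$ be the function $x \mapsto \alpha(x)g$, that is,
\begin{equation*}
\cA g(x) = w_0(x) \, Gg(x) + \int_0^x w_0(x-y) \, \big(R_1(y)g\big)(x-y) \, dy .
\end{equation*}
By \eqref{eq:diff} and \eqref{eq:conv}, $[\cA g - w_0 Gg]_t \lesssim Jf_g(t)$, where $f_g(t) = |g|_t$. Since $[w_0 Gg]_t \asymp |g|_t$, inequality \eqref{eq:gronwall} yields
\begin{equation}
\label{eq:iso}
[\cA g]_t \asymp |g|_t .
\end{equation}
The same holds for $\tilde\cA$.

Let $\Delta$ denote an object of the first model minus the same object of the second. Define the bounded non-decreasing functions
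\begin{equation*}
f_1(t) = \sup_{x \leq t} \frac{|\Delta w_0(x)| + x|\Delta w_0'(x)|}{k(x)}, \qquad f_2(t) = \sup_{g \in \cE_0, \, \|g\| \leq 1} [\Delta\cA \, g]_t, \qquad f = f_1 + f_2 .
\end{equation*}
Note that $[\Delta w_0 \, g]_t \lesssim f_1(t) \|g\|$. We will show that $f \lesssim Jf$.

\smallskip
\emph{Step 3: The bound on $f_1$.}
Since $\Phi = \tilde\Phi$, inverting \eqref{eq:Phi} gives $\cA\rho(y) = \tilde\cA\tilde\rho(y)$ for almost every $y$. Hence $\cA \, \Delta\rho(y) = -\Delta\cA \, \tilde\rho(y)$. By \eqref{eq:iso} and the regularity of $\tilde\rho$,
\begin{equation}
\label{eq:rho}
|\Delta\rho(y)|_x \lesssim k(y) f_2(x) .
\end{equation}
Since $\ell = \tilde\ell$, equation \eqref{eq:ell} gives
\begin{equation*}
\Delta w_0(t) = -\int_0^t \Big( \Delta w_0 \, \rho(y) + \tilde w_0 \, \Delta\rho(y) \Big)(t-y) \, dy .
\end{equation*}
So $\Delta w_0(0+) = 0$. By \eqref{eq:diff}, \eqref{eq:rho}, and \eqref{eq:conv},
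\begin{equation*}
|\Delta w_0'(t)| \lesssim \int_0^t k(t-y) \, k(y) \, f(t-y) \, dy \lesssim k(t) \, Jf(t) .
\end{equation*}
Integrating gives the same bound for $|\Delta w_0(t)|$. Thus $f_1 \lesssim Jf$.

\smallskip
\emph{Step 4: The bounds on $\Delta b$ and $\Delta V$.}
From $\Delta w(\cdot,y) = \Delta w_0(y) + \Delta b(y)$ and the definition of $V$,
\begin{equation}
\label{eq:V}
|\Delta V(y) g|_x \lesssim \big( |\Delta b(y)|_x + k(y) f_1(y) \big) \|g\| .
\end{equation}
The definition of $\rho$ means that $b = (I-S)\rho - B * \rho$. Since $\Delta B = \Delta V$,
\begin{equation*}
\Delta b = (I-S)\Delta\rho - B * \Delta\rho - \Delta V * \tilde\rho .
\end{equation*}
Fix $x$ and put $f_3(y) = \sup_{y' \leq y} |\Delta b(y')|_x / k(y')$, which is bounded. By \eqref{eq:rho}, \eqref{eq:V}, and the bound on $B$ in Step 2,
\begin{equation*}
|\Delta b(y)|_x \lesssim k(y) f(x) + \int_0^y k(y-y') \, k(y') \big( f(x+y') + f_3(y') \big) \, dy' .
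\end{equation*}
Then \eqref{eq:conv} gives $f_3(y) \lesssim f(x) + Jf(x+y) + Jf_3(y)$. We apply \eqref{eq:gronwall} in the variable $y$ and substitute the result into \eqref{eq:V}. This gives
\begin{align}
|\Delta b(y)|_x &\lesssim k(y) \big( f(x) + Jf(x+y) \big), \label{eq:b} \\
|\Delta V(y) g|_x &\lesssim k(y) \big( f(x) + f(y) + Jf(x+y) \big) \|g\| . \label{eq:V2}
\end{align}

\smallskip
\emph{Step 5: The bound on $f_2$.}
The resolvent identity $\Delta R = \tilde R * \Delta V * R$ gives $\Delta\alpha = \Xi * R$, where $\Xi = \Delta a + \tilde\alpha * \Delta V$. Explicitly,
\begin{equation*}
\Xi(t) g = \Delta w_0(t) \, g(t) + \int_0^t \big( \tilde\cA \, \Delta V(y) g \big)(t-y) \, dy .
\end{equation*}
By \eqref{eq:diff}, \eqref{eq:iso}, \eqref{eq:V2}, and \eqref{eq:conv}, the derivative of the integral is bounded by a constant times
\begin{equation*}
\|g\| \int_0^t k(t-y) \, k(y) \big( f(t-y) + f(y) + Jf(t) \big) \, dy \lesssim k(t) \, Jf(t) \, \|g\| .
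\end{equation*}
With Step 3, we get $[\Xi(\cdot) g]_t \lesssim Jf(t) \|g\|$. Next,
\begin{equation*}
\Delta\cA \, g(t) = \Xi(t) Gg + \int_0^t \Xi(t-y) R_1(y) g \, dy .
\end{equation*}
Using \eqref{eq:diff}, $\|R_1(y)\| \lesssim k(y)$, and $k * k \lesssim k$, we obtain $f_2 \lesssim Jf$.

Hence $f \lesssim Jf$, and \eqref{eq:gronwall} gives $f = 0$ on $[0,L]$. By the definition of $f_1$ and by \eqref{eq:b}, $w(x,y) = \tilde w(x,y)$ for $x + y \leq L$. Since $L$ is arbitrary, the lemma follows.
\end{proof}

\noindent \textit{Proof of Theorem \ref{th:id}:}

If $\tilde\beta < \beta$, then $Q(\psi,\cdot)$ does not depend on $\psi$ by Lemma \ref{lem:beta}. In that case we can replace $\beta$ by $\tilde\beta$ in the first model without changing $Q$ or the law of the durations. It remains to prove $Q = \tilde Q$ when $\beta = \tilde\beta$.

Lemmas \ref{lem:inv} and \ref{lem:volterra} show that the right side of \eqref{eq:gauge} is the same in both models. With $\varphi = \tilde h / h$, this means that
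\begin{equation}
\label{eq:doob}
Q(\psi,dx) = \tilde Q(\psi,dx) \, \frac{\varphi(\beta\psi+x)}{\varphi(\psi)} .
\end{equation}
Integrating over $x$ gives $\E[\varphi(\psi_2) \mid \psi_1] = \varphi(\psi_1)$ in the second model. By stationarity, the bounded variables $\varphi(\psi_i) / (1+\varphi(\psi_i))$ have the same mean for $i = 1$ and $i = 2$. The map $u \mapsto u/(1+u)$ is strictly concave, so the equality case of Jensen's inequality gives $\varphi(\psi_2) = \varphi(\psi_1)$ almost surely.

By \eqref{eq:doob}, $Q(\psi,\cdot) = \tilde Q(\psi,\cdot)$ for almost every $\psi$ under the stationary law of the second model. This law has full support, so (A2) extends the equality to every $\psi$. By Lemma \ref{lem:erg}, the two laws of $(X_i)$ coincide. \qed

\section{Proof of Consistency}
\label{app:cons}

\noindent \textit{Proof of Theorem \ref{th:cons}:}

We first show that every sequence of models in $\cM_K$ has a subsequence converging to a model in $\cM_K$. By (A1), the moments of order $1/K$ of $X_i$ and $\psi_i$ are uniformly bounded. By the theorems of Prokhorov and Arzel\`a--Ascoli, there is a subsequence along which $\beta$ and $\gamma$ converge, $p$ and $v$ converge locally uniformly, and $(\psi_i, X_i)_{i \in \mathbb{Z}}$ converges in distribution. The limit process is stationary and satisfies $\psi_{i+1} = \beta\psi_i + X_i$. The bounds (A1)--(A3) pass to the limit, the integral bounds by Fatou's lemma.

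For continuous $g$ with compact support in $[0,\infty)$, the integrals $\int g(x) Q(\psi,dx)$ converge locally uniformly in $\psi$, by (A3) and dominated convergence. So the limit process has the conditional distribution $Q(\psi_i,\cdot)$ given by the limit kernel. In particular, $Q(\psi,\cdot)$ has mass one for almost every $\psi$ under the stationary law. This law has full support by the first paragraph of the proof of Lemma \ref{lem:erg}. The mass is continuous in $\psi$, because the limit $p$ is Lipschitz and (A2) holds. It is therefore one for every $\psi$, and the limit lies in $\cM_K$.

Along the subsequence, $\PP[X_i = 0] = \E[p(\psi_i)]$ converges to its value in the limit model. So does every $P_M(\mathbf{d})$, because $T_0$ is uniform and almost surely no $T_i$ is an integer.

By Lemma \ref{lem:erg}, all frequencies $\hat P_n(\mathbf{d})$ converge almost surely to their true values. On this event, the criterion \eqref{eq:md} tends to zero at the true model, and hence at $\hat M_n$. Every subsequential limit of $\hat M_n$ then gives the true law to $(D_i)$. By Theorem \ref{th:id}, it has the true $Q$ and the true law of $(X_i)$. It also has the true $\beta$ if $Q(\psi,\cdot)$ depends on $\psi$. All the assertions follow. \qed

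\section{Construction with Two Lags}
\label{app:two}

\noindent \textit{Proof of Theorem \ref{th:two}:}

Let $\Theta(x,z) \geq 0$ be smooth and non-zero, with compact support in $(2,3) \times (4,5)$. Put
\begin{equation*}
\Theta_1 = \tfrac{1}{2} \big( \partial_x\Theta + \partial_z\Theta + \Theta \, q(0)/p \big) .
\end{equation*}
Let $\chi$ be smooth, equal to one near zero, and equal to zero on $[1/2,\infty)$. Define
\begin{equation*}
H(x,y,z) = \chi(y) \big( y \, \Theta(x,z) + y^2 \, \Theta_1(x,z) \big) \quad \text{for } y \geq 0,
\end{equation*}
and $H = 0$ for $y < 0$. The function $H$ is continuous and vanishes whenever $y$ is an integer.

The distributional derivative $\Lambda = (\partial_x - \partial_y)(\partial_y - \partial_z)H$ is a finite signed measure. Its singular part is $-\Theta(x,z) \, dx \, \delta_0(dy) \, dz$. On $y > 0$ it has a smooth density, whose limit at $y = 0$ is $\partial_x\Theta + \partial_z\Theta - 2\Theta_1 = -\Theta \, q(0)/p$. Hence $\Lambda = g \, F^{\otimes 3}$, where $g$ is smooth on $[0,\infty)^3$ and has compact support in $(2,3) \times [0,1/2] \times (4,5)$. These three intervals are disjoint. Put
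\begin{equation*}
g_1(x,y) = \int g(x,y,z) \, F(dz), \qquad g_2(y,z) = \int g(x,y,z) \, F(dx) .
\end{equation*}
The measure $\Lambda$ is a derivative in the direction $\partial_y - \partial_z$ and also in the direction $\partial_x - \partial_y$. Therefore
\begin{equation}
\label{eq:center}
\int g_1(x,y) \, F(dy) = 0, \qquad \int g_2(y,z) \, F(dy) = 0 .
\end{equation}

For small $\epsilon > 0$, let the duration following the pair $(x,y)$ have the law
\begin{equation*}
\frac{\big(1 + \epsilon g(x,y,z)\big) \big(1 + \epsilon g_1(y,z)\big)}{1 + \epsilon g_1(x,y)} \, F(dz) .
\end{equation*}
It has mass one by \eqref{eq:center}, since $g(x,y,z) g_1(y,z) = 0$. It satisfies (i). Similarly, $g_2(x,y) g_1(x,y) = 0$ and $g_2(x,y) g(x,y,z) = 0$. Together with \eqref{eq:center}, these identities show that
\begin{equation*}
\big(1 + \epsilon g_2(x,y)\big) \big(1 + \epsilon g_1(x,y)\big) \, F(dx) \, F(dy)
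\end{equation*}
is an invariant probability law for two consecutive durations. Under this law, $\PP[X_i = 0] = p - \epsilon \iint \Theta \, dx \, dz$. This proves (iii).

For (ii), let $n \geq 2$. The denominators of the transition densities telescope, so the law of $(X_1, \ldots, X_n)$ is the marginal of
\begin{equation}
\label{eq:product}
\prod_{i=1}^n \big( 1 + \epsilon g(x_{i-1}, x_i, x_{i+1}) \big) \, F(dx_0) \cdots F(dx_{n+1}) .
\end{equation}
Introduce the times $t_{-1}, \ldots, t_{n+1}$ with $x_i = t_i - t_{i-1}$, and give $t_0$ Lebesgue measure. Prescribing $D_1, \ldots, D_n$ and $t_0 \in [0,1)$ confines each of $t_0, \ldots, t_n$ to one tick.

Expand the product in \eqref{eq:product}. Because the three intervals are disjoint, no two factors $g$ in a non-zero term share a duration. Consider a term that contains $g(x_{i-1}, x_i, x_{i+1})$. It depends on $t_{i-1}$ and $t_i$ only through
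\begin{equation*}
\Lambda = \frac{\partial^2}{\partial t_{i-1} \, \partial t_i} H(t_{i-1} - t_{i-2}, \ t_i - t_{i-1}, \ t_{i+1} - t_i) .
\end{equation*}
Fix the other times and integrate $(t_{i-1}, t_i)$ over the product of their two ticks. The result is the alternating sum of the values of $H$ at the four corners. At each corner, $t_i - t_{i-1}$ is an integer, so $H = 0$. Only the constant term of the product remains, and it corresponds to independent draws from $F$. This proves (ii). \qed

\end{document}
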